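\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ML}{\hat\theta^{ML}}
\newcommand{\LAP}{\hat\theta^{LAP}}
\newcommand{\nb}{\mathcal{N}}

\title{Local Approximation of Maximum Likelihood\\ in Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LAP algorithm of Mizrahi, Denil and de Freitas fits a Markov random field by solving small independent problems. They showed that it agrees with maximum likelihood under an assumption that finite data rarely satisfy. We remove this assumption. For bounded log-linear models, at any temperature and for every data set, the squared distance between the two estimates on a block is at most a constant times the smaller of the block's boundary size and its lack of fit. On lattices, with $N$ samples from the model and neighborhoods of radius $r$, the mean squared distance per variable is $O(1/(N+r))$, and no local algorithm has a better worst-case rate. Finally, maximum likelihood can be approximated locally on a class of bounded-degree graphs if and only if the class is hyperfinite.
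\end{abstract}

\section{Introduction}

Markov random fields (MRFs) are a standard description of interacting variables in imaging, spatial statistics and physics. Fitting them by maximum likelihood (ML) is difficult because the partition function couples all of the parameters. In the worst case, recovering the parameters from the sufficient statistics is computationally hard \cite{BGS,Montanari}.

Local estimators avoid the partition function. Examples are pseudo-likelihood \cite{Besag}, piecewise training \cite{SM}, and the LAP algorithm of Mizrahi, Denil and de Freitas \cite{LAP}, which fits an auxiliary MRF around each clique. Those authors proved that LAP is consistent. They also proved that it returns exactly the ML estimate when a certain product of empirical marginals belongs to the model. They point out that this hypothesis is unrealistic, and their theorem gives no information when it fails.

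In this paper we determine how far LAP is from ML without that hypothesis. We consider log-linear models on $n$ variables with bounded degrees and bounded, untied parameters. We assume nothing about correlation decay or the signs of the interactions.

Our main result, Theorem~\ref{thm:main}, holds for every data set. On any block of variables, the squared distance between LAP and ML is bounded by a constant times the size of the boundary of the block, and also by a constant times the local lack of fit. The theorem of \cite{LAP}, for these models, is the case of zero lack of fit.

On a lattice, this shows that LAP with neighborhoods of radius $r$ is within $O(n/r)$ of ML in squared distance. For $N$ samples from the model the expected squared distance is $O(n/(N+r))$. It is therefore negligible on the statistical scale $n/N$ once $r\gg N$, however large the graph. Theorem~\ref{thm:lower} gives a matching lower bound for every algorithm of radius $r$.

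We then identify the graphs on which local approximation of ML is possible. They are exactly the hyperfinite classes, which can be cut into bounded pieces by deleting a small fraction of edges (Theorem~\ref{thm:hyper}). LAP succeeds on all of them. On any other bounded-degree class every local algorithm fails, already for the Ising model.

The closest earlier results compare a local estimator with the true parameter. Mizrahi et al.\ \cite{LAP2} weakened the conditions for consistency. Meng et al.\ \cite{Meng} for Gaussian models, and Massam and Wang \cite{MW1,MW2} for discrete ones, showed that larger neighborhoods reduce the asymptotic variance and obtained convergence rates. Those results need a correctly specified model, and they do not place the distance to ML below the scale of the statistical error. Exact agreement on all data is the subject of collapsibility \cite{AE}, which requires complete separators and does not apply to interior blocks of a lattice. Cocco and Monasson \cite{CM} argued on physical grounds that inverse Ising problems can be local even when correlations are long-ranged, and Jung and Shah \cite{JS} used graph decompositions to approximate the log partition function. We know of no earlier determination of the rate or of the class of graphs.

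\section{Model Specification and Learning Objectives}

Let $G$ be a graph on a set $S$ of $n$ variables, and let $\nb(v)$ be the set of neighbors of $v$. The model is
\[
p(x\,|\,\theta)=\frac{1}{Z(\theta)}\exp\Big(\sum_{j\in J}\theta_j\phi_j(x)\Big),\qquad \theta\in\Theta .
\]
Each feature satisfies $|\phi_j|\le1$ and depends only on the variables in a nonempty clique $c_j$, not necessarily maximal. Put $J_v=\{j:v\in c_j\}$ and $J_U=\bigcup_{v\in U}J_v$. Unmarked norms are Euclidean.

\begin{definition}\label{def:bounded}
The model is \emph{bounded}, with constants $(\Delta,k,m,B,\gamma)$, if:
\begin{enumerate}
\item every variable $v$ has at most $\Delta$ neighbors, has between $2$ and $k$ states, and has $|J_v|\le m$;
\item $\Theta$ is a product of nonempty closed subintervals of $[-B,B]$;
\item for every $v$ and $u\in\mathbb R^J$ there are configurations $x,x'$ differing only at $v$ such that
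$(u^T\phi(x)-u^T\phi(x'))^2\ge\gamma\|u_{J_v}\|^2$, where $\gamma>0$.
\end{enumerate}
\end{definition}

The third condition quantifies identifiability. The \emph{Ising model} has $x_v=\pm1$, a feature $x_v$ for every vertex and a feature $x_ux_v$ for every edge. It satisfies the condition with $\gamma=4$. The condition also holds for potentials normalized with respect to zero, as in \cite{LAP}, written with features $\mathbf 1\{x_c=a\}$ where $a$ has no zero entry. Indeed, $\sum_{j\in J_v}u_j\phi_j$ then vanishes when $x_v=0$, and by M\"obius inversion each $u_j$, $j\in J_v$, is a signed sum of at most $2^{\Delta+1}$ of its values.

All models below are bounded, and $C$ denotes a constant depending only on $(\Delta,k,m,B,\gamma)$. Given all other variables, each state of $x_v$ has probability at least $\alpha=e^{-2mB}/k$. By averaging and the chain rule,
\begin{equation}\label{eq:energy}
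p(x_T\,|\,x_{T'},\theta)\ge\alpha^{|T|}\qquad\text{for disjoint }T,T'\subseteq S\text{ and }\theta\in[-B,B]^J .
\end{equation}

\subsection{Maximum Likelihood}

A data set is any list of $N\ge1$ configurations. Write $\tilde p$ for its empirical distribution and $\bar\phi=\E_{\tilde p}\phi$. The ML estimate is
\[
\ML=\operatorname*{argmax}_{\theta\in\Theta}\ \{\theta^T\bar\phi-\log Z(\theta)\}.
\]
It is unique by Lemma~\ref{lem:curv} below. It equals the unconstrained estimate whenever the latter exists and lies in $\Theta$.

\subsection{Locality and Graph Structure}

\begin{definition}
An algorithm $T$ with output in $\mathbb R^J$ is \emph{$r$-local} if each $T_j$ depends on the data only through the $N$ observations of the variables within distance $r$ of $c_j$. It may know the whole model, use shared randomness, and perform unlimited computation.
\end{definition}

For a partition $\mathcal U$ of $S$, let $\operatorname{cut}(\mathcal U)$ be the number of edges joining different blocks.

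\begin{definition}[Elek \cite{Elek}]
A class of graphs is \emph{hyperfinite} if for every $\epsilon>0$ there is a $K$ such that every graph in the class has a partition $\mathcal U$ into blocks of at most $K$ vertices with $\operatorname{cut}(\mathcal U)\le\epsilon n$.
\end{definition}

Lattices of fixed dimension and planar graphs of bounded degree \cite{LT} are hyperfinite. Expanders are not.

\section{Algorithm Description}

We run LAP on blocks $U\subseteq S$, which need not be cliques. Let $A_U$ consist of $U$ and its neighbors, and write $w=x_{A_U\setminus U}$. An \emph{auxiliary MRF} is a distribution
\begin{equation}\label{eq:aux}
Q(x_{A_U})\propto\nu(w)\exp\Big(\sum_{j\in J_U}\theta_j\phi_j(x_{A_U})\Big).
\end{equation}
Each $\theta_j$ ranges over its interval in $\Theta$. Independently, $\nu$ ranges over a closed set of probability vectors that contains a strictly positive one.

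Given a family $\mathcal U$ of blocks covering $S$, the algorithm has two steps.
\begin{enumerate}
\item For each $U\in\mathcal U$, in parallel, maximize the likelihood of \eqref{eq:aux} over $(\theta,\nu)$. Let $\hat\theta^U\in\mathbb R^{J_U}$ be the $\theta$-part of any maximizer.
\item For each feature $j$, set $\LAP_j=\hat\theta^U_j$, where $U$ is a fixed block meeting $c_j$.
\end{enumerate}
The blocks used in \cite{LAP} are the maximal cliques. If $\mathcal U$ is a partition into blocks of bounded size, there are at most $n$ sub-problems, each of bounded size, so the cost is linear in $n$.

\subsection{Construction of the Auxiliary MRF}

The range of $\nu$ determines the strategy. The first three below come from \cite{LAP}.

\paragraph{Marginal} Take $\nu(w)\propto\sum_{x_{S\setminus A_U}}\exp(\sum_{j\notin J_U}\theta_j\phi_j(x))$ for $\theta\in\Theta$. The auxiliary family is then the set of marginals of the model.

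\paragraph{Dense} Allow every $\nu$. The fitted law of $w$ is its empirical law, so $\hat\theta^U$ maximizes the conditional likelihood of $x_U$ given $w$, as observed in \cite{MW2}.

\paragraph{Pairwise} Let $\nu$ range over the closure of the pairwise MRFs on $A_U\setminus U$.

\paragraph{Free} Fix $\nu$ to be uniform. This strategy needs only the sufficient statistics $\bar\phi$.

\section{Theory}

We first make the parameter-matching argument of \cite{LAP} quantitative. We then prove consistency and compare LAP with ML. The last two subsections show that the comparison cannot be improved, either in its rate or in its class of graphs.

\subsection{A Quantitative LAP Argument}

For a block $U$, let $F_w(\theta)=\log\sum_{x_U}\exp(\sum_{j\in J_U}\theta_j\phi_j(x_U,w))$. Given a direction $u\in\mathbb R^{J_U}$ and $v\in U$, let $z_v$ be the common restriction to $\nb(v)$ of two configurations supplied by Definition~\ref{def:bounded}. Let $\chi_v(w)$ be the indicator that $w$ agrees with $z_v$ on $\nb(v)\setminus U$. Curvature bounds of the following kind are familiar in the learning of MRFs; see for example \cite{VMLC}.

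\begin{lemma}\label{lem:curv}
Put $\kappa=\gamma\alpha^{\Delta+2}/(\Delta+1)$. For all $\theta\in[-B,B]^{J_U}$, all $u$ and all $w$,
\[
u^T\nabla^2F_w(\theta)\,u\ \ge\ \kappa\sum_{v\in U}\chi_v(w)\|u_{J_v}\|^2 .
\]
In particular, taking $U=S$, the function $\log Z$ is $\kappa$-strongly convex on $[-B,B]^J$.
\end{lemma}

\begin{proof}
The left side is $\operatorname{Var}(u^T\phi\,|\,w)$. Let $I\subseteq U$ be an independent set and put $f_v=\sum_{j\in J_v}u_j\phi_j$. Given all variables outside $I$, the variables in $I$ are independent, and $u^T\phi$ is a constant plus $\sum_{v\in I}f_v$. Hence
\[
\operatorname{Var}(u^T\phi\,|\,w)\ge\sum_{v\in I}\E\big[\operatorname{Var}(f_v\,|\,x_{\nb(v)})\,\big|\,w\big].
\]
By \eqref{eq:energy}, the event $x_{\nb(v)}=z_v$ has conditional probability at least $\alpha^\Delta\chi_v(w)$. On this event the inner variance is at least $\alpha^2\gamma\|u_{J_v}\|^2$. Now average over the classes of a proper $(\Delta+1)$-coloring of $U$.
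\end{proof}

The LAP argument says that equal distributions have equal parameters. The next lemma is a stable version, with a constant that does not depend on the size of the block.

\begin{lemma}\label{lem:lap}
Let $P$ be the marginal of $p(\cdot\,|\,\theta')$ on $A_U$, where $\theta'\in\Theta$. Let $Q$ be any auxiliary MRF, with parameter $\theta$. Then
\[
\|\theta-\theta'_{J_U}\|^2\le-C\log\sum_{x_{A_U}}\sqrt{P(x_{A_U})Q(x_{A_U})}.
\]
\end{lemma}

\begin{proof}
Put $u=\theta-\theta'_{J_U}$ and $t_v=\kappa\|u_{J_v}\|^2/4\le\kappa mB^2$. For every $w$ with $Q(w)>0$, Lemma~\ref{lem:curv} gives
\[
\sum_{x_U}\sqrt{P(x_U|w)Q(x_U|w)}
=e^{F_w(\theta-u/2)-\frac12F_w(\theta)-\frac12F_w(\theta-u)}
\le e^{-\frac12\sum_vt_v\chi_v(w)} .
\]
By Cauchy--Schwarz in $w$, we get $(\sum\sqrt{PQ})^2\le\E_P\exp(-\sum_vt_v\chi_v)$.

Color $U$ with $\Delta^2+1$ colors so that vertices of the same color have no common neighbor. Some class $I$ has $\sum_{v\in I}t_v\ge\kappa\|u\|^2/(4\Delta^2+4)$. The indicators $\chi_v$, $v\in I$, depend on disjoint sets of variables. By \eqref{eq:energy}, each equals one with probability at least $\alpha^\Delta$ given the preceding ones. Therefore
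\[
\E_P e^{-\sum_vt_v\chi_v}\le\prod_{v\in I}\big(1-\alpha^\Delta(1-e^{-t_v})\big)
\le\exp\Big(-\frac{\alpha^\Delta}{1+\kappa mB^2}\sum_{v\in I}t_v\Big).
\]
Taking logarithms completes the proof.
\end{proof}

\subsection{Consistency of LAP}

The rate in the next statement is the usual one (compare \cite{MW2}). We need it uniformly over all blocks and all sample sizes.

\begin{proposition}\label{prop:cons}
Suppose the data are $N$ independent samples from $p(\cdot\,|\,\theta^*)$, with $\theta^*\in\Theta$. With the dense strategy, $\E\|\hat\theta^U-\theta^*_{J_U}\|^2\le C|U|/N$ for every block $U$. In particular $\E\|\ML-\theta^*\|^2\le Cn/N$.
\end{proposition}

\begin{proof}
Let $g$ be the gradient at $\theta^*$ of the average conditional log-likelihood. Each coordinate of $g$ averages $N$ independent centered variables of variance at most one, so $\E\|g\|^2\le m|U|/N$. Put $u=\hat\theta^U-\theta^*_{J_U}$. Optimality, Taylor's formula and Lemma~\ref{lem:curv} give
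\[
0\le g^Tu-\frac\kappa2\sum_{v\in U}(\E_{\tilde p}\chi_v)\|u_{J_v}\|^2 .
\]
Call $v$ bad if some configuration of $\nb(v)\setminus U$ has empirical frequency below $\alpha^\Delta/2$. By \eqref{eq:energy} and Chebyshev's inequality, this has probability at most $C/N$. Separating the bad vertices,
\[
\|u\|^2\le\sum_{v\in U}\|u_{J_v}\|^2\le\frac{4}{\kappa\alpha^\Delta}\|g\|\|u\|+4mB^2\,\#\{\text{bad }v\}.
\]
Thus $\|u\|^2\le C\|g\|^2+C\,\#\{\text{bad }v\}$, and we take expectations. The last claim is the case $U=S$.
\end{proof}

\subsection{Relationship to Maximum Likelihood}

Let $\partial U$ be the set of features whose cliques meet both $U$ and its complement. Let $p^{ML}_{A_U}$ be the marginal of $p(\cdot\,|\,\ML)$ on $A_U$. The following is our main result.

\begin{theorem}\label{thm:main}
For every bounded model, every data set and every block $U$:
\begin{enumerate}
\item[(a)] with any strategy,
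\[
\|\hat\theta^U-\ML_{J_U}\|^2\le\Big(\frac{16B}{\kappa}+4B^2\Big)|\partial U| ;
\]
\item[(b)] with any strategy whose auxiliary family contains the marginals of the model,
\[
\|\hat\theta^U-\ML_{J_U}\|^2\le C\min\big\{|\partial U|,\ \KL(\tilde p_{A_U}\,\|\,p^{ML}_{A_U})\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $I=J_U\setminus\partial U$ be the set of features contained in $U$, and define
\[
f(\theta_I)=\theta_I^T\bar\phi_I-\log\sum_{x_U}\exp(\theta_I^T\phi_I(x_U)).
\]
The logarithm differs by a constant from $\log Z$ with all parameters outside $I$ set to zero. So $f$ is $\kappa$-strongly concave by Lemma~\ref{lem:curv}. Let $\theta^\circ$ be its maximizer over the intervals of $\Theta$.

Freeze $\nu$ and $\theta_{\partial U}$ at their fitted values. The features in $\partial U$ change the exponent in \eqref{eq:aux} by at most $B|\partial U|$, and without them the normalizing sum factorizes over $x_U$ and $w$. As a function of $\theta_I$, the average auxiliary log-likelihood is therefore within $B|\partial U|$ of $f$ plus a constant. Since $\hat\theta^U_I$ maximizes it,
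\[
\frac\kappa2\|\hat\theta^U_I-\theta^\circ\|^2\le f(\theta^\circ)-f(\hat\theta^U_I)\le2B|\partial U| .
\]
The same argument applies to the joint likelihood with all parameters outside $I$ frozen at $\ML$. So $\ML_I$ satisfies the same bound, and $\|\hat\theta^U_I-\ML_I\|^2\le16B|\partial U|/\kappa$. Each coordinate in $\partial U$ contributes at most $4B^2$.

(b) Let $P=p^{ML}_{A_U}$ and let $Q$ be the fitted auxiliary MRF. Since $P$ is in the auxiliary family, $\KL(\tilde p_{A_U}\|Q)\le\KL(\tilde p_{A_U}\|P)$. By Jensen's inequality,
\[
\log\sum\sqrt{PQ}\ \ge\ \E_{\tilde p}\log\frac{\sqrt{PQ}}{\tilde p_{A_U}}\ \ge\ -\KL(\tilde p_{A_U}\|P).
\]
Combine this with Lemma~\ref{lem:lap} and part (a).
\end{proof}

\paragraph{Remark} The hypothesis in \cite{LAP} is that $\tilde p(x_{A_q})\tilde p(x_{S\setminus q})/\tilde p(x_{A_q\setminus q})$ belongs to the model, for a clique $q$. This distribution matches all empirical clique marginals, so it is then the ML fit. Its marginal on $A_q$ is $\tilde p_{A_q}$. The divergence in (b) vanishes for $U=q$, and we recover their conclusion that the fitted marginals and parameters agree.

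\begin{corollary}\label{cor:rate}
If $\mathcal U$ is a partition, then $\|\LAP-\ML\|^2\le C\operatorname{cut}(\mathcal U)$ for every data set and every strategy. On the lattice $\{1,\dots,M\}^d$, for every integer $r\ge1$, there is a partition for which LAP is $r$-local and
\[
\|\LAP-\ML\|^2\le\frac{Cdn}{r}\qquad\text{for every data set.}
\]
With this partition, the dense strategy, and $N$ independent samples from the model,
\[
\E\|\LAP-\ML\|^2\le\frac{Cdn}{N+r}.
\]
\end{corollary}

\begin{proof}
A feature in $\partial U$ involves a vertex of $U$ that has a neighbor outside $U$. So $\sum_U|\partial U|\le2m\operatorname{cut}(\mathcal U)$, and we sum Theorem~\ref{thm:main}(a) over the blocks.

On the lattice, use cubes of side $\lceil r/d\rceil$, truncated at the boundary. Every vertex of $A_U$ is within distance $d(\lceil r/d\rceil-1)+1\le r$ of every vertex of $U$. At most $\Delta n/\lceil r/d\rceil$ edges are cut. For the last claim, Proposition~\ref{prop:cons} also gives the bound $Cn/N$, and $\min\{1/N,1/r\}\le2/(N+r)$.
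\end{proof}

\subsection{Optimality on Lattices}

We next show that no local algorithm improves on the rate $1/(N+r)$. The construction uses a competition between volume and surface terms, in the spirit of Imry and Ma \cite{IM}. Fitting the noise in one region creates a field of order $1/N$ per site that favors one phase of a ferromagnet. Whether ML can cancel this field cheaply depends on data observed far away.

We need two low-temperature estimates. Both follow from standard Peierls arguments.

\begin{lemma}\label{lem:peierls}
For every $\delta\in(0,1)$ there is a $\beta>0$ with the following property. Let $L\ge2/\delta$, and let $P_0$ be an Ising distribution of spins $s_v$ on $\{1,\dots,L\}^2$, with zero fields and all couplings at least $\beta$. Then:
\begin{enumerate}
\item[(a)] $\E_{P_0}s_us_v\ge1-\delta$ for all $u,v$;
\item[(b)] for each column $a<L$, the count $Y_a=\#\{i:s_{(a,i)}\ne s_{(L,i)}\}$ satisfies $\E_{P_0}e^{Y_a}\le e^{\delta L}$.
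\end{enumerate}
\end{lemma}

\begin{proof}
In the random-cluster representation \cite[Chapters 1 and 3]{Grimmett}, $P_0$ is obtained by drawing a set of open edges and giving each open cluster an independent uniform sign. Each edge is open with conditional probability at least $\tanh\beta$ given the others. Since $\E_{P_0}s_us_v$ is a connection probability, and unequal spins are disconnected, it suffices to bound disconnections when edges are closed independently with probability $q=1-\tanh\beta$. Recall that a minimal edge cut in a planar graph is a simple cycle of its dual.

(a) Consider a minimal cut of $t$ edges separating $u$ from $v$. If $t<L$, fix two squares of $(t+1)\times(t+1)$ vertices containing $u$ and $v$. Some full row through the first square and some full column through the second are uncut, so the cut must have an edge in one of the squares. Thus it meets a fixed set of at most $8t^2$ edges. This is also true if $t\ge L$. At most $t3^t$ simple dual cycles of length $t$ contain a given edge, since such a cycle visits the outer face at most once. So the disconnection probability is at most $\sum_{t\ge1}8t^3(3q)^t$, which is below $\delta$ for small $q$.

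(b) Work in the rectangle formed by columns $a,\dots,L$. Queue its at most $4L$ boundary edges and examine queued edges one at a time. When an edge is found closed, queue the edges of its adjacent unit squares that have not been queued before; there are at most three. Let $\Gamma$ be the set of closed edges found.

If the ends of a row are disconnected, a minimal closed cut separates them. Both ends lie on the boundary, so this cut includes a boundary edge and is contained in $\Gamma$. It also includes an edge of the row. Hence at most $|\Gamma|$ rows have disconnected ends. Put $t=\lceil\delta L/2\rceil$. If $|\Gamma|\ge t$, then $t$ closed edges occur among the first $4L+3t$ examined. This has probability at most $2^{4L+3t}q^t\le(2^{8/\delta+3}q)^t$, which is at most $e^{-L}$ for small $q$. Therefore $\E_{P_0}e^{Y_a}\le e^{\delta L/2}+1\le e^{\delta L}$.
\end{proof}

\begin{theorem}\label{thm:lower}
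For every $d\ge2$ there are $c>0$, $N_0$ and constants $(\Delta,k,m,B,\gamma)$ with the following property. Let $N\ge N_0$, $r\ge1$ and $M\ge2(N+r)$. There is a pairwise model on $\{1,\dots,M\}^d$, bounded with these constants, and two points $\theta^{(0)},\theta^{(1)}$ in the interior of $\Theta$, such that every $r$-local algorithm $T$ given $N$ independent samples satisfies
\[
\max_{a\in\{0,1\}}\ \E_{\theta^{(a)}}\|T-\ML\|^2\ge\frac{cn}{N+r}.
\]
\end{theorem}

\begin{proof}
Fix $\delta=10^{-3}$ and take $\beta$ from Lemma~\ref{lem:peierls}. In this proof $C$ depends only on $\beta$. We will choose $\epsilon\in(0,1)$ small and then $N_0$ large. Put $L=N+r$ and $W=\lfloor\epsilon N\rfloor$.

\emph{The model.} We first describe one $L\times L$ square. Each site carries $x_v=(s_v,y_v)\in\{\pm1\}^2$. Let $D$ be the first $W$ columns and $F$ the last column, and put $\phi^\pm_v=y_v\mathbf 1\{s_v=\pm1\}$. The features are:
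\begin{itemize}
\item $s_us_v$ for each edge, with interval $[\beta,\beta+2]$ and true value $\beta+1$;
\item $\phi^-_v$ for $v\in D$, with interval $[-2,2]$ and true value $0$;
\item $\phi^+_v$ and $\phi^-_v$ for $v\in F$, each with interval $[-2,2]$ and true value $a$ under $\theta^{(a)}$.
\end{itemize}
This model is bounded with $k=4$, $m=6$, $B=\beta+2$ and $\gamma=1$. To check the last value, align the neighboring spins with the signs of the edge coefficients of $u$. Then $u^T\phi$ varies by at least $\|u_{J_v}\|_1$ as $x_v$ varies.

Under either true parameter, $s$ has the same zero-field Ising law, and the $y_v$ are independent of $s$ and of each other. They are uniform outside $F$ and have mean $\tanh a$ on $F$. So the data outside $F$ have the same law in both cases. For $v\in D$, the statistic $\xi_v=\bar\phi^-_v$ satisfies
\begin{equation}\label{eq:moments}
\E\xi_v^2=\frac1{2N},\qquad\E\xi_v^4\le\frac1{N^2}.
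\end{equation}
Write $\hat\theta^\pm_v$ for the ML coefficients of $\phi_v^\pm$, with $\hat\theta_v^+=0$ on $D$, and put $R=\sum_{v\in D}(\hat\theta_v^-)^2$. We will prove
\begin{equation}\label{eq:gap}
\E_{\theta^{(1)}}R\ge1.5\,\frac{|D|}N,\qquad\E_{\theta^{(0)}}R\le0.6\,\frac{|D|}N .
\end{equation}

\emph{The likelihood equations.} Let $\hat P$ be the law of $s$ under the ML fit. Summing out $y$ shows that it is an Ising law with the fitted couplings and with fields
\[
h_v=\tfrac12(\log\cosh\hat\theta_v^+-\log\cosh\hat\theta_v^-),\qquad v\in D\cup F.
\]
Let $P_0$ be the same law with the fields removed. Lemma~\ref{lem:peierls} applies to $P_0$ for every data set. Put $\pi_v^\pm=\hat P(s_v=\pm1)\ge\alpha$ and $\mu_v=\pi^+_v-\pi^-_v$. The fitted mean of $\phi^\pm_v$ is $\pi^\pm_v\tanh\hat\theta^\pm_v$. For each of these features the optimality condition is therefore
\[
\hat\theta^\pm_v=g(\bar\phi^\pm_v/\pi^\pm_v),
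\]
where $g$ clips its argument to $[-\tanh2,\tanh2]$ and then applies $\tanh^{-1}$. The function $g$ is Lipschitz and satisfies $|g(t)-t|\le Ct^2$. Consequently, for $v\in D$,
\begin{equation}\label{eq:near}
|\hat\theta^-_v|\le C|\xi_v|,\qquad
\big|(\pi^-_v\hat\theta^-_v)^2-\xi_v^2\big|\le C|\xi_v|^3,\qquad
\tfrac18(\hat\theta_v^-)^2\le-h_v\le\tfrac14(\hat\theta_v^-)^2 .
\end{equation}
Put $H_D=\sum_{v\in D}|h_v|$ and $H_F=\sum_{v\in F}|h_v|$. By \eqref{eq:moments} and \eqref{eq:near}, $\E H_D\le C\epsilon L$. Both cases use the identity
\begin{equation}\label{eq:gibbs}
\sum_vh_v\mu_v=\KL(\hat P\|P_0)+\log\E_{P_0}e^{\sum_vh_vs_v}.
\end{equation}

\emph{The case $a=1$: the fitted phases stay balanced.} Put $\tau=\tanh1$ and $\Lambda(t)=\log\cosh g(t)$. For $v\in F$ the statistics $\bar\phi^\pm_v$ have mean $\tau/2$ and variance at most $1/N$. Hence $h_v=\psi(\mu_v)+e_v$, where $\E|e_v|\le C/\sqrt N$ and
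\[
\psi(\mu)=\tfrac12\Big[\Lambda\Big(\frac\tau{1+\mu}\Big)-\Lambda\Big(\frac\tau{1-\mu}\Big)\Big].
\]
The function $\Lambda$ is nondecreasing on $[0,\infty)$, and $\Lambda'(t)=t/(1-t^2)\ge\tau/2$ on $[\tau/2,\tau]$. Since $\psi$ is odd, it follows that $\mu\psi(\mu)\le-\tau^2\mu^2/8\le-\mu^2/16$. The last term in \eqref{eq:gibbs} is nonnegative by Jensen's inequality. Thus
\[
\E\Big[\KL(\hat P\|P_0)+\frac1{16}\sum_{v\in F}\mu_v^2\Big]
\le\E H_D+\sum_{v\in F}\E|e_v|\le\eta L,\qquad\eta=C(\epsilon+N^{-1/2}).
\]
For a column $b\le W$, the entropy inequality and Lemma~\ref{lem:peierls}(b) give
\[
\sum_i|\mu_{(b,i)}-\mu_{(L,i)}|\le2\E_{\hat P}Y_b
\le2\KL(\hat P\|P_0)+2\log\E_{P_0}e^{Y_b}\le2\KL(\hat P\|P_0)+2\delta L .
\]
For small $\epsilon$ and large $N_0$ we conclude that
\[
\frac1{|D|}\sum_{v\in D}\E|\mu_v|\le4\sqrt\eta+2\eta+2\delta\le\frac1{400}.
\]
Now $(\pi_v^-)^{-2}=4(1-\mu_v)^{-2}\ge4-8|\mu_v|$. By \eqref{eq:moments}, \eqref{eq:near} and Cauchy--Schwarz,
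\[
N\,\E(\hat\theta^-_v)^2\ge2-8(\E|\mu_v|)^{1/2}-CN^{-1/2}.
\]
By concavity of the square root, the average of the right side over $D$ is at least $1.6-CN^{-1/2}$. This proves the first half of \eqref{eq:gap}.

\emph{The case $a=0$: the fit selects one phase.} Now $\bar\phi_v^\pm$ is centered on $F$, so $\E H_F\le CL/N$. Fix a site $o$. The symmetry of $P_0$, the bound $\cosh z\ge e^{|z|}/2$, Jensen's inequality and Lemma~\ref{lem:peierls}(a) give
\[
\log\E_{P_0}e^{\sum_vh_vs_v}\ge\E_{P_0}\Big[-s_o\sum_vh_vs_v\Big]-\log2\ge(1-\delta)H_D-H_F-\log2 .
\]
On $D$ we have $h_v\mu_v=|h_v|(1-2\pi_v^+)$. So \eqref{eq:gibbs} implies
\[
2\sum_{v\in D}|h_v|\pi_v^+\le\delta H_D+2H_F+\log2 .
\]
By \eqref{eq:near}, this gives $\sum_{v\in D}\pi^+_v(\hat\theta^-_v)^2\le\delta R+8H_F+3$. Since $1\le(\pi^-_v)^2+2\pi^+_v$,
\[
(1-2\delta)R\le\sum_{v\in D}(\pi_v^-\hat\theta_v^-)^2+16H_F+6 .
\]
Take expectations and use $|D|=WL$ and $L\ge N$ to obtain
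\[
(1-2\delta)\,\E R\le\frac{|D|}N\Big(\frac12+\frac C{\sqrt N}+\frac CW\Big).
\]
For large $N_0$ this proves the second half of \eqref{eq:gap}.

\emph{Filling the lattice.} In each two-dimensional slice, place copies of the square with period $2L$ horizontally and $L$ vertically, in the same positions in every slice. Use no other features. There are at least $n/(8L^2)$ copies, and the likelihood factorizes over them. Let $D$ now be the union of their sets $D$, so that \eqref{eq:gap} still holds.

Every site of $D$ is at distance greater than $r$ from every copy of $F$. Hence the outputs of $T$ for the features $\phi_v^-$, $v\in D$, have the same second moments under $\theta^{(0)}$ and $\theta^{(1)}$. By \eqref{eq:gap} and the triangle inequality in $L^2$, under one of the two parameters
\[
\E\|T-\ML\|^2\ge\Big(\frac{\sqrt{1.5}-\sqrt{0.6}}2\Big)^2\frac{|D|}N\ge\frac{|D|}{25N}.
\]
Finally, $|D|\ge WL\cdot n/(8L^2)\ge\epsilon Nn/(16L)$.
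\end{proof}

\paragraph{Remark} Taking $N=N_0$ shows that the deterministic rate $1/r$ in Corollary~\ref{cor:rate} is also optimal. Moreover, over models with these constants and lattices of all sizes, a local algorithm can reproduce ML to within $o(n/N)$ as $N\to\infty$ if and only if $r/N\to\infty$.

\subsection{Graphs on Which Maximum Likelihood Is Local}

It remains to treat classes that are not hyperfinite. We show that they contain a linear-size minor of large degree with no short cycles. This is a relative of the Gaboriau--Lyons theorem \cite{GL} and of Kun's finite version of it \cite{Kun}. We need the minor to be realized by disjoint sets, so we give a direct proof. The \emph{adjacency graph} of a family of disjoint vertex sets joins two sets when some edge of $G$ joins them.

\begin{lemma}\label{lem:minor}
Let $\mathcal G$ be a class of graphs of degree at most $\Delta$ that is not hyperfinite, and let $b\ge1$ be an integer. There are $L$ and $c>0$ such that, for every $g\ge3$, some $G\in\mathcal G$ contains disjoint connected sets $C_1,\dots,C_h$, each of size at most $L$, whose adjacency graph $H$ has maximum degree at most $b'=32b+1$, no cycle of length at most $g$, and at least $\max\{bh/4,\,cn\}$ edges.
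\end{lemma}

\begin{proof}
Let $\epsilon\in(0,1)$ witness the failure of hyperfiniteness, and put $\lambda=1-\epsilon^2/(32\Delta^2)$. We will take an integer $s$ large in terms of $\epsilon,\Delta,b$ only. Put $\zeta=\lambda^s$ and $K=(\Delta+1)^{2sg}$. Choose $G\in\mathcal G$ in which every partition into blocks of size at most $K$ cuts more than $\epsilon n$ edges.

\emph{An expanding subgraph.} As long as possible, delete a nonempty set $U$ of at most $K$ vertices that sends at most $\epsilon|U|/2$ edges to the other remaining vertices. Let $R$ be what is left. The deleted sets and the singletons of $R$ cut at most $\epsilon n/2+\Delta|R|/2$ edges, so $|R|>\epsilon n/\Delta$.

Let $P$ be the random walk on $R$ that moves to each neighbor in $R$ with probability $1/(2\Delta)$ and otherwise stays put. Its matrix is symmetric and positive semidefinite. Every $U\subseteq R$ with $|U|\le K$ satisfies $\sum_{u\in U,v\notin U}P(u,v)\ge\varphi|U|$, where $\varphi=\epsilon/(4\Delta)$. For $f$ supported on at most $K$ vertices, summing over the level sets of $f^2$ and applying Cauchy--Schwarz gives Cheeger's inequality:
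\[
\varphi\|f\|^2\le\sum_{\{u,v\}}P(u,v)\,|f(u)^2-f(v)^2|\le\big(2f^T(I-P)f\big)^{1/2}\|f\| .
\]
So the restriction of $P$ to any set of at most $K$ vertices has norm at most $1-\varphi^2/2=\lambda$. A walk of at most $2sg$ steps stays in a ball of at most $K$ vertices. Hence
\begin{equation}\label{eq:heat}
P^t(u,v)\le\lambda^t\qquad(u,v\in R,\ t\le2sg).
\end{equation}

\emph{Random routes.} A \emph{route} is a walk $\omega=(\omega_0,\dots,\omega_{2s})$ of positive weight $P(\omega)=\prod_iP(\omega_{i-1},\omega_i)$ with $\omega_{2s}\notin\{\omega_0,\dots,\omega_s\}$. By \eqref{eq:heat}, the routes from a given vertex have total weight between $1-(s+1)\zeta$ and $1$. We say that the half $\omega_0,\dots,\omega_s$ belongs to $\omega_0$, and the half $\omega_s,\dots,\omega_{2s}$ belongs to $\omega_{2s}$.

Independently, make each vertex of $R$ a \emph{terminal} with probability $\zeta$, and mark each route with probability $bP(\omega)/\zeta\le b\zeta\le1$. A route is \emph{active} if it is marked and both of its ends are terminals. The expected number of active routes is $(1-o(1))b\zeta|R|$. Here and below, asymptotics are as $s\to\infty$, uniformly in $g$ and $G$. The active routes form a loopless multigraph on the terminals. We discard all active routes of the following three kinds.

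\begin{enumerate}
\item \emph{Routes with an end of degree above $b'$.} Given that $\omega$ is active, the expected number of other active routes at a specified end is at most $2b+2b\zeta\le4b$. The second term counts routes parallel to $\omega$. By Markov's inequality, $\omega$ is of this kind with conditional probability at most $8b/b'\le1/4$.

\item \emph{Routes on a cycle of length $j$, where $2\le j\le g$.} By \eqref{eq:heat}, their expected number is at most
\[
\sum_{j=2}^g\zeta^j(2b/\zeta)^j\operatorname{tr}P^{2sj}\le|R|\sum_{j\ge2}(2b\zeta^2)^j=o(\zeta|R|).
\]

\item \emph{Routes having a half within distance one of a half of another active route, where the two halves belong to different terminals.} Parallel routes are already counted. Since $P$ is doubly stochastic, the expected number of such pairs with no common end is at most
\[
\zeta^4(b/\zeta)^2(2s+1)^2(\Delta+1)|R|.
\]
If there is exactly one common end, orient both routes away from it. One of the two nearby positions is then at least $s$ steps along its route. By \eqref{eq:heat}, the expected number of these pairs is at most
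\[
4\zeta^3(b/\zeta)^2(2s+1)^2(\Delta+1)\lambda^s|R|.
\]
Both quantities are $o(\zeta|R|)$.
\end{enumerate}
For large $s$, the number $X$ of surviving routes has expectation at least $b\zeta|R|/2$. The expected number of terminals is $\zeta|R|$. So some outcome has
\[
X\ge\tfrac b4\,\#\{\text{terminals}\}+\tfrac b4\,\zeta|R| .
\]

\emph{The sets.} For each surviving route, give its first half to its starting terminal. Give its other terminal the final segment that follows the last visit to a vertex of the first half. This segment is nonempty by the definition of a route. The two pieces are connected, disjoint and adjacent.

For each terminal $t$ that receives a piece, let $C_t$ be the union of its pieces. It is connected and has at most $L=b'(s+1)$ vertices. Pieces of different routes given to different terminals are at distance at least two. So the $C_t$ are disjoint, and their adjacency graph is exactly the graph of surviving routes. The lemma follows with $c=b\zeta\epsilon/(4\Delta)$.
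\end{proof}

\begin{theorem}\label{thm:hyper}
For a class $\mathcal G$ of finite graphs of bounded degree, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal G$ is hyperfinite.
\item[(ii)] For all model constants and all $\epsilon>0$ there is an $r$ such that, for every model with those constants on a graph in $\mathcal G$, an $r$-local instance of LAP satisfies $\|\LAP-\ML\|^2\le\epsilon n$ on every data set.
\item[(iii)] For all $B,\epsilon>0$ there is an $r$ such that, for the Ising model with $\Theta=[-B,B]^J$ on any graph in $\mathcal G$, some $r$-local algorithm satisfies $\E\|T-\ML\|^2\le\epsilon n$ on every data set. The expectation is over the randomness of the algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
Splitting a block into its connected components cuts no further edges, and LAP with connected blocks of size at most $K$ is $K$-local. So (i) implies (ii) by Corollary~\ref{cor:rate}. Clearly (ii) implies (iii). We assume that (i) fails and refute (iii).

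For $b'=32b+1$, let $2\rho$ be the correlation between the majority of $b'$ independent uniform signs and one of those signs:
\[
2\rho=2^{-32b}\binom{32b}{16b}\ge\frac1{\sqrt{2b'}} .
\]
Fix $b$ so large that $\rho b\ge64$, and take $L,c$ from Lemma~\ref{lem:minor}. Fix $B\ge1$ with $2^Le^{-2B}\le\rho$. These choices do not depend on $r$. Given $r$, apply the lemma with $g=2b'(\Delta+1)^r$, and let $X$ be the number of edges of $H$. Call an edge of $G$ \emph{inner} if it lies within some $C_t$, and a \emph{link} if it joins two different sets $C_s,C_t$. Let $n_0$ be the number of vertices outside all of the sets.

\emph{The data.} Given signs $\sigma_{st}$ on the edges of $H$, generate a configuration as follows. Draw independent uniform signs $z_1,\dots,z_h$. Independently for each $t$, toss a fair coin. On heads put $y_t=z_t$. On tails let $y_t$ be the majority of the signs $\sigma_{st}z_s$ over the neighbors $s$ of $t$, padded to $b'$ signs with fresh uniform ones. Set $x_v=y_t$ on $C_t$, and give all other vertices independent uniform signs. This procedure uses a fixed number of fair bits. The data set lists the configurations produced by all outcomes of these bits, in uniformly random order.

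Since $H$ has no triangles, adjacent $y_s,y_t$ are uncorrelated when their coins agree. When the coins differ, their correlation is $2\rho\sigma_{st}$. For a link $e$ between $C_s$ and $C_t$, write $\sigma_e=\sigma_{st}$. The sufficient statistics are thus $\bar\phi(\rho)$, where $\bar\phi(a)$ equals $1$ on inner edges, $a\sigma_e$ on links, and $0$ on all other features.

We compare two laws for $\sigma$. Under the \emph{independent} law, its entries are independent and uniform. Under the \emph{balanced} law, $\sigma_{st}=\eta_s\eta_t$ for independent uniform signs $\eta_t$. Define
\[
\Psi(\theta)=\sum_{\text{links }e}\sigma_e\theta_e .
\]

\emph{A local algorithm cannot distinguish the two laws.} The $r$-neighborhood of a link $e$ meets at most $2(\Delta+1)^r$ of the sets $C_t$. The sign $\sigma_e$ and the law of the data in this neighborhood are determined by the signs on the edges of $H$ incident to those sets. There are at most $g$ such edges, so they form a forest. On a forest, both laws give independent uniform signs. Therefore, for every $r$-local $T$ with finite expected error,
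\begin{equation}\label{eq:same}
\E_{\rm ind}\Psi(T)=\E_{\rm bal}\Psi(T).
\end{equation}

\emph{Maximum likelihood does distinguish them.} Define
\[
V(a)=\max_{\theta\in\Theta}\{\theta^T\bar\phi(a)-\log Z(\theta)\}+(h+n_0)\log2 .
\]
Inserting $\ML$ gives $V(a)\ge V(\rho)+(a-\rho)\Psi(\ML)$ for all $a$. Thus
\begin{equation}\label{eq:slope}
V(\rho)-V(0)\le\rho\,\Psi(\ML)\le V(2\rho)-V(\rho).
\end{equation}

For upper bounds on $V$, use Gibbs' inequality $\log Z(\theta)\ge\theta^T\E_Q\phi+\operatorname{Ent}(Q)$, valid for any distribution $Q$. Take $Q$ constant on each $C_t$, with value $y_t$, and independent uniform elsewhere. Independent uniform $y_t$ give $V(0)\le0$. If $\sigma$ is balanced, draw one uniform sign $z$, and then draw the $y_t$ independently with means $z\eta_t\sqrt{2\rho}$. This distribution has feature means $\bar\phi(2\rho)$. A sign with mean $\mu$ has entropy at least $\log2-\mu^2$, so $V(2\rho)\le2\rho h$ for balanced $\sigma$.

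For lower bounds, first set $\theta=B$ on the inner edges and zero elsewhere. If there are $i$ inner edges, connectedness of the $C_t$ shows that the partition function $Z_0$ of this parameter satisfies
\[
Z_0\le2^{n_0}e^{Bi}(2+2^Le^{-2B})^h\le2^{n_0+h}e^{Bi+\rho h}.
\]
So $V(\rho)\ge-\rho h$ for every $\sigma$. Next, also set $\theta_e=\rho\sigma_e$ on one fixed link for each edge of $H$. The linear term increases by $X\rho^2$, while $\E_{\rm ind}Z=Z_0(\cosh\rho)^X\le Z_0e^{X\rho^2/2}$. By Jensen's inequality, $\E_{\rm ind}V(\rho)\ge X\rho^2/2-\rho h$.

Substitute these bounds into \eqref{eq:slope}. Using $h\le4X/b$ and $\rho b\ge64$, we get
\[
\E_{\rm ind}\Psi(\ML)-\E_{\rm bal}\Psi(\ML)\ge(X\rho/2-h)-3h\ge X\rho/4 .
\]
Together with \eqref{eq:same}, this shows that $\E\|T-\ML\|_1\ge X\rho/8$ under one of the two laws. Since $X\ge cn$ and $|J|\le(\Delta+1)n$, some data set has
\[
\E\|T-\ML\|^2\ge\frac{c^2\rho^2}{64(\Delta+1)}\,n .
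\]
The constant does not depend on $r$, so (iii) fails.
\end{proof}

\section{Conclusion}

We have replaced the conditional identity between LAP and maximum likelihood by an inequality that holds for every data set and at every temperature. On lattices of dimension at least two, the resulting rate $1/(N+r)$ is the best available to any local algorithm. On general classes of bounded-degree graphs, LAP approximates maximum likelihood whenever any local algorithm can, and this happens exactly when the class is hyperfinite.

These results have limits. They concern bounded parameters and squared error summed over coordinates. The constants grow exponentially with the interaction strength, and solving a sub-problem by enumeration is exponential in the size of its block. The lower bounds concern the distance to the ML estimate, and do not say that local estimators are further from the true parameter.

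The model in Theorem~\ref{thm:lower} is built for given $N$ and $r$, so particular families may admit faster rates. Finding the exact rate for samples from a lattice spin glass is a natural next problem.

\end{document}
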